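\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\ME}{\mathit{ME}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Lip}{Lip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{On the energy gaps of spherical spin glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the spherical mixed even $p$-spin model at energies within $O(1)$ of its maximum. For every mixture and every external field, the energy lost by forcing the overlap with the maximizer into an interval converges, with no normalization, to an exponential random variable. Its rate is the mass of the interval under the Parisi measure at zero temperature, and disjoint intervals give independent limits. The same rate governs the tail up to energies of order $N$. In particular, the support of the Parisi measure consists exactly of the overlaps attained at bounded cost. We also show that the barrier around the maximizer diverges, even under full replica symmetry breaking.
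\end{abstract}

\section{Introduction and main results}

A smooth Gaussian function on a sphere of high dimension often has many peaks of nearly the same height. We ask two questions about them. How much lower than the highest peak is the best point at a prescribed distance from it? How far must one descend to get there?

For spherical spin glasses, Auffinger and Chen \cite{AC} showed that the first loss is $o(N)$ when the distance corresponds to a point in the support of the Parisi measure at zero temperature. The theory of replica symmetry breaking (RSB) predicts much more: the loss should be of order one, with exponential statistics \cite{MPV,FP}. We prove this for all the models considered in \cite{AC}.

Let $S_N=\{\sigma\in\mathbb R^N:\sum_i\sigma_i^2=N\}$ and let $R(\sigma,\sigma')=\sigma\cdot\sigma'/N$ be the overlap. The Hamiltonian is
\[
H_N(\sigma)=\sum_{p\in2\mathbb N}\frac{\sqrt{c_p}}{N^{(p-1)/2}}\sum_{i_1,\dots,i_p}g_{i_1,\dots,i_p}\sigma_{i_1}\cdots\sigma_{i_p}+h\sum_{i}\sigma_i ,
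\]
with independent standard Gaussian coefficients, $h\ge0$, $c_p\ge0$, $\sum c_p=1$ and $\sum 2^pc_p<\infty$. Put $\xi(s)=\sum c_ps^p$. By Chen--Sen \cite{CS} and Jagannath--Tobasco \cite{JT},
\begin{equation}\label{CS}
\ME:=\lim_{N\to\infty}\max_{S_N}\frac{H_N}N=\min_\nu\frac12\Bigl(\int_0^1(\xi'(s)+h^2)\,\nu(ds)+\int_0^1\frac{ds}{\nu([s,1])}\Bigr).
\end{equation}
Here $\nu(ds)=\gamma(s)ds+\Delta\delta_1(ds)$, where $\Delta>0$ and $\gamma\ge0$ is nondecreasing and right-continuous on $[0,1)$. The minimizer $\nu_P$ is unique, and from now on $\gamma,\Delta$ refer to it. The Parisi measure at zero temperature is the measure $\rho_P$ on $[0,1)$ with $\rho_P([0,s])=\gamma(s)$. Set $\Gamma=\supp\rho_P\cup\{1\}$ and $s_P=\min\Gamma$.

\subsection{Two general results}

The main result of \cite{AC} (Theorems 1 and 2 there) concerns the set
\[
\cL(\eta)=\{\sigma\in S_N:H_N(\sigma)>N(\ME-\eta)\}.
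\]
It states that for $u\in\Gamma$ and fixed $\eps,\eta>0$, with probability at least $1-Ke^{-N/K}$, this set contains two points whose overlap is within $\eps$ of $u$. For $h>0$ and small $\eta$, it also excludes overlaps below $s_P-\eps$.

\subsubsection{The Parisi measure as a rate}

Let $\sigma^*$ be the maximizer of $H_N$. It is almost surely unique, up to sign when $h=0$. For a set $A$ of overlaps, define the \emph{energy gap}
\[
D_N(A)=H_N(\sigma^*)-\sup\bigl\{H_N(\sigma):|R(\sigma,\sigma^*)|\in A\bigr\}.
\]
This quantity is not divided by $N$. To treat all gaps at once, consider for $\phi:[0,1]\to[0,\infty)$ the event
\[
\cE_N(\phi)=\bigl\{H_N(\sigma^*)-H_N(\sigma)\ge\phi(|R(\sigma,\sigma^*)|)\ \text{ for all }\sigma\in S_N\bigr\}.
\]

\begin{theorem}\label{main}
Let $\phi\ge0$ be continuous on $[0,1]$ and vanish near $1$. For every $\eps>0$ there is $K$ such that, for all $N\ge K$ and $0\le t\le N/K$,
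\[
\Bigl|\log\p\bigl(\cE_N(t\phi)\bigr)+t\int\phi\,d\rho_P\Bigr|\le\eps t+Ke^{-N/K}.
\]
In particular, $\p(\cE_N(\phi))\to\exp(-\int\phi\,d\rho_P)$.
\end{theorem}

The mixture need not be generic, no perturbation is added, and nothing is assumed about the number of levels of RSB. In terms of the gaps, the result reads as follows.

\begin{theorem}\label{gaps}
\begin{itemize}
\item[$(i)$] Let $A_1,\dots,A_n$ be disjoint compact intervals in $[0,1)$, possibly points, whose boundaries relative to $[0,1]$ are $\rho_P$-null. For all $t_1,\dots,t_n\ge0$,
\[
\lim_{N\to\infty}\p\bigl(D_N(A_i)\ge t_i\text{ for all }i\bigr)=\prod_{i=1}^n e^{-t_i\rho_P(A_i)}.
\]
\item[$(ii)$] Let $A$ be relatively open in $[0,1)$ and $0<a<\rho_P(A)$. There is $K$ such that $\p(D_N(A)\ge t)\le2e^{-at}$ for all $N\ge K$ and $0\le t\le N/K$.
\item[$(iii)$] A point $u\in[0,1]$ lies in $\Gamma$ if and only if the sequence $D_N((u-\eps,u+\eps))$ is tight for every $\eps>0$.
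\end{itemize}
\end{theorem}

Theorems 1 and 2$(i)$ of \cite{AC} correspond to taking $t$ proportional to $N$ in $(ii)$. Thus the window $\eta N$ can be replaced by a constant, and $(i)$ shows that no smaller order is possible. The converse in $(iii)$ needs the finer scale. For $\xi(s)=s^2$ and $h=0$, every overlap is attained at cost $o(N)$, although $\Gamma=\{1\}$.

\subsubsection{Divergence of barriers}

For $u\in[0,1)$, let
\[
B_N(u)=\inf_\tau\max_{0\le t\le1}\bigl(H_N(\sigma^*)-H_N(\tau(t))\bigr),
\]
where $\tau$ runs over continuous paths in $S_N$ with $\tau(0)=\sigma^*$ and $|R(\tau(1),\sigma^*)|\le u$.

\begin{corollary}\label{barrier}
For every $\xi$, $h$ and $u\in[0,1)$, we have $B_N(u)\to\infty$ in probability.
\end{corollary}

\subsubsection{Ideas of the proof}

We first place the results among earlier ones. For general mixtures, the strongest extension of \cite{AC} known to us is due to Huang and Sellke \cite{HS}, who build on Subag \cite{S1}. They construct ultrametric trees of near maxima, again in a window $\eta N$. At order one, Subag and Zeitouni \cite{SZ} found the extremal process of the pure $p$-spin model without field. For Ising spins at positive temperature, Aronow and Lopatto \cite{AL} recently identified the overlap law of the Gibbs measure without genericity, by a cavity argument.

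Variational formulas carry an error $o(N)$ and cannot see a bounded gap. We use instead an exact change of variables, in the spirit of Panchenko's invariance principle \cite{Pa}. Adding the function $-\phi(|R(\cdot,\sigma^*)|)$ to $H_N$ creates the event $\cE_N(\phi)$. If $\phi$ is, up to a constant, a combination of monomials present in $\xi$, this is a Cameron--Martin shift. Its cost is a macroscopic quantity, which we need only to leading order. A finite mixture, however, offers only finitely many such directions.

The main new step supplies the missing directions. From the Hessians of the components of $H_N$ at $\sigma^*$ we build tangent vectors $v$, called \emph{probes}. We show that on the near maxima $R(v,\sigma)$ is an explicit function of $R(\sigma^*,\sigma)$, and that these functions are dense. We then shift by $R(\sigma^*,\cdot)^{p-3}R(v,\cdot)^3$. This term vanishes to third order at $\sigma^*$, so it changes neither $v$ nor the Kac--Rice determinant.

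Three ideas in the analysis of probes come from other work. Conditioning on a chain of critical points follows Dembo and Subag \cite{DS}, who treat Gibbs samples of generic models with finite RSB. The chains come from the trees of \cite{HS} and the uniform concentration argument of \cite{S1}. Log-concavity of the disorder given a Gibbs sample has been used in recent work on the free energy, such as \cite{Ho}.

\subsection{Gaps at each level of replica symmetry breaking}

We apply Theorem \ref{gaps} to the three families described in \cite[Section 1.2]{AC}.

\subsubsection{RS solution}
If $\xi''(1)\le\xi'(1)+h^2$, then $\rho_P=0$. Hence $D_N([0,u])\to\infty$ in probability for each $u<1$.

\subsubsection{FRSB solution}
Suppose that $\xi''(1)>\xi'(1)+h^2$ and $(\xi'')^{-1/2}$ is concave. An example is $h=0$ and $\xi(s)=(1-c)s^2+cs^4$ with $0<c\le1/13$. For $s_P<a<b<1$, the gap $D_N([a,b])$ is asymptotically exponential with rate
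\[
\frac{\xi'''(b)}{2\xi''(b)^{3/2}}-\frac{\xi'''(a)}{2\xi''(a)^{3/2}}.
\]
The gaps at the two endpoints diverge. So when the rate is positive, $D_N([a,b])$ is attained at a local maximum of $H_N$ with probability tending to one.

\begin{remark}
The discussion after \cite[Theorem 4]{AC} records the expectation that high local maxima of such models are separated by $O(1)$ barriers. Corollary \ref{barrier} shows that, taken literally, this fails for the global maximum and these local maxima. We do not decide the weaker form stated there, that the barriers are $o(N^c)$ for every $c>0$.
\end{remark}

\subsubsection{1RSB solution}
Suppose that $h=0$ and $\supp\rho_P=\{0\}$. By \cite[Theorem 5]{AC}, for $0<u<1$ the gap $D_N([0,u])$ is asymptotically exponential with rate $z/\sqrt{(1+z)\xi'(1)}$, where $z>0$ solves
\[
\frac1{\xi'(1)}=\frac{1+z}{z^2}\log(1+z)-\frac1z .
\]
For the pure models, the exponential law is already a consequence of \cite{SZ}.

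\section{Parisi's formula and the contact set}\label{sec2}

This section collects the known results that we use and locates the overlaps of near maxima. We write $\rho=\rho_P$. An event holds \emph{with overwhelming probability} (w.o.p.) if its probability is at least $1-Ke^{-N/K}$ for some $K$ independent of $N$.

We rescale to the unit sphere $\bS$ and regard $\cL(\eta)$ as a subset of $\bS$. Put $x^*=\sigma^*/\sqrt N$, $\xi_p(s)=c_ps^p$ and
\[
H(x)=\frac{H_N(\sqrt Nx)}N=\sum_pY_p(x)+\frac h{\sqrt N}\sum_ix_i,\qquad Y_p(x)=\sqrt{c_p/N}\,\la g_p,x^{\otimes p}\ra .
\]
The disorder is $g=(g_p)_p$. In the \emph{isotropic model}, the field is replaced by $Y_1$ with $c_1=h^2$. This model has covariance $\bar\xi(x\cdot y)/N$, where $\bar\xi(s)=h^2s+\xi(s)$. After a rotation, the two Hamiltonians differ on $\bS$ by at most $h\bigl||g_1|/\sqrt N-1\bigr|$. Hence a rotation invariant statement about $(g_p)_{p\ge2}$ that holds w.o.p.\ throughout $\cL(\eta)$ in one model holds w.o.p.\ throughout $\cL(\eta/2)$ in the other.

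We use two standard facts; see \cite[Proposition 2.12]{HS} and \cite{S2}. The second follows from the first, a net, and the concentration of GOE spectral measures at speed $N^2$.
\begin{itemize}
\item[(F1)] W.o.p., $H$ and its first three derivatives are bounded in operator norm by a constant on $\{|x|\le1.1\}$. The same holds for each $Y_p$, with a constant independent of $p$.
\item[(F2)] For each $\eps>0$, w.o.p., for all $|x|\le1.1$ the spectral measure of $\nabla^2H(x)$ is within $\eps$, in the bounded Lipschitz metric, of the semicircle law of variance $\xi''(|x|^2)$.
\end{itemize}
If $\mathrm{sc}_w$ is the semicircle law of variance $w$, and $\theta=1/\Lambda+w\Lambda$ with $\Lambda>0$ and $w\Lambda^2\le1$, then
\begin{equation}\label{sc}
\int\frac{\mathrm{sc}_w(dy)}{\theta-y}=\Lambda,\qquad\int\log(\theta-y)\,\mathrm{sc}_w(dy)=\frac{w\Lambda^2}2-\log\Lambda .
\end{equation}
Formula \eqref{CS} also holds for mixtures with odd terms \cite[Theorem 1]{CS}. After scaling, it gives the following bound.
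\begin{itemize}
\item[(F3)] Consider a mixed model with covariance $\psi(x\cdot y)/N$, where $\psi(0)=0$. For every positive, concave, nonincreasing $l$ on $[0,u]$, its limiting maximum on $\{|x|^2=u\}$ is at most $\frac12\bigl(\psi'(0)l(0)+\int_0^u(l\psi''+1/l)\bigr)$.
\end{itemize}

Define
\[
\lambda(s)=\nu_P([s,1]),\qquad L(s)=\int_0^s\lambda^{-2},\qquad\Theta(s)=\int_s^1(\bar\xi'-L),\qquad T=\{s\in[0,1]:\Theta(s)=0\}.
\]
We call $T$ the contact set. By \cite[Theorem 2]{CS}, $\Theta\ge0$, $\Theta'(1)=0$ and $\Gamma\subset T$. Since $\Theta'(0)=-h^2$, the point $0$ can lie in $T$ only if $h=0$. Therefore $\Theta'=0$ and $\Theta''\ge0$ on $T$, that is,
\begin{equation}\label{opt}
\bar\xi'=L\quad\text{and}\quad\lambda^2\xi''\le1\qquad\text{on }T.
\end{equation}
The set $T$ is a finite union of points and closed intervals (\cite{JT}; see \cite[Proposition 1.13]{Se}). On the intervals, $\lambda=(\xi'')^{-1/2}$. It follows that $\gamma=-\lambda'$ is bounded, so $\rho$ is finite and $\lambda$ is Lipschitz. Also,
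\begin{equation}\label{two}
\text{if $\xi(s)=s^p$ with $p\ge4$, then $\Theta''$ has at most two zeros in $(0,1]$,}
\end{equation}
because $(\xi'')^{-1/2}-\lambda$ is then strictly convex.

\medskip
\emph{Until the end of Section \ref{sec4} we assume that $c_p>0$ for some $p\ge4$.}

\begin{lemma}\label{inT}
For every $\eps>0$ there is $\eta>0$ such that, w.o.p., for all $x,x'\in\cL(\eta)$ the number $|x\cdot x'|$ is within $\eps$ of $T$. If $h>0$, then also $x\cdot x'>0$.
\end{lemma}

\begin{proof}
By \cite[Proposition 1 and Theorem 2$(ii)$]{AC}, either $h=s_P=0$, or $h,s_P>0$ and overlaps below $s_P-\eps$ are excluded. By compactness and Gaussian concentration, it suffices to show the following for $u\in(s_P,1)\setminus T$: the limiting maximum of $H(x)+H(x')$ over $x\cdot x'$ near $u$ is less than $2\ME$.

By \cite[Theorem 11]{AC}, this maximum is at most
\[
\frac{h^2}{b(0)}+\int_0^1\frac{\xi''}{b}+B-\int_0^1s\xi''(s)\,\nu(ds),\qquad b(s)=B-\int_s^1\xi''d\nu>0,
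\]
for $\nu=\nu_P+\vartheta\gamma1_{[0,u)}ds$ with small $\vartheta\ge0$. Choose $B$ so that $b(s)=1/\lambda(0)+\int_0^s\gamma\xi''$ at $\vartheta=0$. The bound then equals $2\ME$ at $\vartheta=0$ \cite[Theorem 10]{AC}. With this $b$, put
\[
\zeta(s)=\frac{h^2}{b(0)^2}+\int_0^s\frac{\xi''}{b^2}-s,\qquad\bar\zeta(s)=\int_s^1\zeta\xi''.
\]
By \cite[Proposition 3]{AC}, $\bar\zeta\ge0$ and $\bar\zeta=0$ on $\supp\rho$. The derivative of the bound at $\vartheta=0$ is $\int_0^u\gamma\zeta\xi''=-\gamma(u)\bar\zeta(u)$, and $\gamma(u)>0$. It remains to rule out $\bar\zeta(u)=0$.

Suppose that $\bar\zeta(u)=0$, and let $a$ be the last point of $\supp\rho$ before $u$. Then $\zeta(a)=\zeta(u)=0$, and $\gamma$ is constant on $[a,u]$. Since $\Theta'=0$ on $\supp\rho$, we have $b-1/\lambda=-\int_0^s\gamma\Theta''=-\gamma\Theta'$. On $[a,u]$ the functions $\gamma\zeta$ and $\lambda-1/b$ have the same derivative and vanish at $a$, so they agree. In particular $\lambda b=1$ at both endpoints. Integrating by parts,
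\[
0=\gamma^2\int_a^u\zeta\xi''=\int_a^u\Bigl(\lambda-\frac1b\Bigr)b'=\gamma\int_a^u\Bigl(b-\frac1\lambda\Bigr)=-\gamma^2\Theta(u).
\]
This contradicts $u\notin T$.
\end{proof}

\section{Probes for the near maxima}\label{sec3}

\subsection{Probes and their profiles}

For a finitely supported real sequence $a=(a_p)_{p\ge2}$, put
\[
Y=\sum a_pY_p,\qquad\kappa=\sum a_p\xi_p'',\qquad w=\sum a_p^2\xi_p''(1).
\]
Let $\Lambda>0$ be sufficiently small, depending on $a$ and the model, and let $\theta=1/\Lambda+w\Lambda$. For $x\in\bS$, with $\Pi_x$ the projection onto $x^\perp$, define
\[
v_{a,\Lambda}(x)=\bigl(\theta-\Pi_x\nabla^2Y(x)\Pi_x\bigr)^{-1}\Pi_x\nabla^2Y(x)\,x\ \in x^\perp .
\]
We set this vector to $0$ if the inverse does not exist. By (F1), it is w.o.p.\ bounded uniformly in $x$. On Lipschitz functions define the operator
\[
\cT F(s)=\lambda(s)\kappa(s)F(s)+\int_{(0,s)}(s-u)\kappa(u)F(u)\,\rho(du).
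\]
With $\id(s)=s$, set
\[
F_{a,\Lambda}=(1-\Lambda\cT)^{-1}\id,\qquad f_{a,\Lambda}=\frac{F_{a,\Lambda}}{F_{a,\Lambda}(1)}-\id .
\]
A \emph{probe} $v$ is a finite linear combination of the $v_{a,\Lambda}$. Its \emph{profile} $f$ is the same combination of the $f_{a,\Lambda}$. Profiles are Lipschitz and vanish at $0$ and $1$.

The first proposition says that a probe sees a near maximum only through its overlap. The second says that there are enough profiles.

\begin{proposition}\label{probe}
Fix a probe $v$ with profile $f$, an even $p$, and $\eps>0$. There is $\eta>0$ such that the following hold w.o.p.\ for all $x,x'\in\cL(\eta)$ with $x\cdot x'\ge0$.
\begin{itemize}
\item[$(i)$] For some $s\in T$, both $|x\cdot x'-s|\le\eps$ and $|v(x)\cdot x'-f(s)|\le\eps$.
\item[$(ii)$] $\bigl|Y_p(x)-\int\xi_p'\,d\nu_P\bigr|\le\eps$.
\item[$(iii)$] $\bigl|\nabla^3Y_p(x)[v(x)^{\otimes3}]+\int\xi_p'''f^3\,d\rho\bigr|\le\eps$.
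\end{itemize}
\end{proposition}

\begin{proposition}\label{dense}
Suppose that $h>0$ or that $\xi$ has at least two terms. For every $f_0\in C_c^\infty(0,1)$ and $\eps>0$ there is a profile $f$ with $|f(s)-f_0(s)|\le\eps(1-s)$ for all $s\in T$.
\end{proposition}

We prove Proposition \ref{dense} here and Proposition \ref{probe} in the next section.

\subsection{Proof of Proposition \ref{dense}}

Let $T_+$ be the closure of $T\setminus\{0\}$, and let $\mathcal F$ be the closed span of all the $F_{a,\Lambda}$ in $\Lip(T_+)$. It suffices to show that $f_0\in\mathcal F$. Indeed, if a finite combination $F$ is close to $f_0$ in this space, then so is the profile $F-F(1)\id$, and both this profile and $f_0$ vanish at $0$ and $1$.

Suppose that $\kappa>0$ on $T_+$. Since $\rho|_{(0,1)}$ is carried by $T_+$, the operator $\cT$ acts on $\Lip(T_+)$. Let $\zeta\in\mathbb C$ lie outside the range of $\lambda\kappa$ on $T_+$. Then $(\zeta-\cT)F=G$ is a Volterra equation with kernel $O(s-u)$. Iteration gives a unique bounded solution, and the equation shows that it is Lipschitz when $G$ is. So the spectrum of $\cT$ is a compact subset of $(0,\infty)$, and the resolvent set is connected and contains $0$.

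A continuous functional that annihilates $\mathcal F$ annihilates $(\zeta-\cT)^{-1}\id$ for large real $\zeta$. By analytic continuation it does so at $\zeta=0$. Hence $\cT^{-1}\id\in\mathcal F$. Moreover,
\[
\frac d{ds}\Bigl(\lambda L(s)+\int_{(0,s)}(s-u)L(u)\,\rho(du)\Bigr)=\frac1{\lambda(s)}-\int_0^s\frac\gamma{\lambda^2}=\frac1{\lambda(0)} .
\]
Thus $\cT(L/\kappa)=\id/\lambda(0)$, and we conclude that $L/\kappa\in\mathcal F$.

Suppose that $\xi$ has at least two terms, and let $p$ and $p+d$ be the two lowest degrees. Take $\kappa(s)=s^{p-2}(1+cs^d)$ with $c\ge0$. This is positive on $T_+$: if $0\in T_+$, then $T$ contains an interval starting at $0$, so $\xi''(0)=\lambda(0)^{-2}>0$ and $p=2$. Differentiating $L/\kappa$ in $c$ at $0$ gives $L(s)s^{2-p}s^{nd}\in\mathcal F$ for all $n\ge0$. The function $f_0(s)s^{p-2}/L(s)$ is a $C^1$ function of $s^d$, so it is a $C^1$ limit of polynomials in $s^d$. Hence $f_0\in\mathcal F$.

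In the remaining case, $h>0$ and $\xi(s)=s^p$ with $p\ge4$. Each point of $T\subset(0,1]$ is a double zero of $\Theta$. By \eqref{two} and Rolle's theorem, $T$ has at most two points. The space $\mathcal F$ contains $\id=\lim_{\Lambda\to0}F_{a,\Lambda}$. By \eqref{opt}, it also contains $(h^2+ps^{p-1})/s^{p-2}$. The ratio of these two functions is strictly monotone, so they span all functions on $T$. \qed

\section{Control of the probes}\label{sec4}

In this section we work in the isotropic model, which is enough by Section \ref{sec2}. We show that all pairs of near maxima with a given overlap look alike, and then compute with one convenient pair.

\subsection{Proof of Proposition \ref{probe}}

\paragraph{Observables.} Fix $p_0$ exceeding $p$ and all the degrees used by $v$. Put
\[
\|g\|=\max_{2\le n\le p_0}\ \sup_{|x|\le1}|Y_n(x)| .
\]
This seminorm is at most $|g|/\sqrt N$, and it controls all derivatives of these $Y_n$ on the unit ball. Fix $C_0$, independent of $p_0$, with $\|g\|\le C_0-2$ w.o.p.

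An \emph{observable} is a function $O(g,x,x')$ of the disorder and of $x,x'\in\mathbb R^N$ that is invariant under simultaneous orthogonal transformations, bounded, and Lipschitz for $\|g\|+|x|+|x'|$, with constants independent of $N$. The functions
\begin{equation}\label{obs}
v(x)\cdot x',\qquad Y_p(x),\qquad\nabla^3Y_p(x)[v(x)^{\otimes3}]
\end{equation}
have these properties on $\{\|g\|\le C_0,\ |x|=1,\ |x'|\le1\}$. We extend them to observables by infimal convolution and truncation.

\begin{lemma}\label{homog}
Let $O$ be an observable and $s\in[0,1]$. There are numbers $o_N(s)$ with the following property. For every $\eps>0$ there is $\eta>0$ such that, w.o.p., $|O(g,x,x')-o_N(s)|\le\eps$ for all $x,x'\in\cL(\eta)$ with $|x\cdot x'-s|\le\eta$.
\end{lemma}

\paragraph{Chains.} A \emph{$\delta$-mesh} is a sequence $0=q_0<q_1<\dots<q_k=1$ with $q_1,\dots,q_k\in T$, such that each $I_j=(q_{j-1},q_j)$ is either disjoint from $T$, or contained in $T$ and of length at most $\delta$. Any given point of $T$ belongs to some $\delta$-mesh. Put $Q=(q_{i\wedge j})_{1\le i,j\le k}$ and
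\[
E(u)=\frac12\Bigl(h^2\lambda(0)+\int_0^u\Bigl(\lambda\xi''+\frac1\lambda\Bigr)\Bigr),\qquad\lambda_j=\lambda(q_j),\qquad r_j=2E'(q_j)=\frac1{\lambda_j}+\lambda_j\xi''(q_j).
\]
Note that $E(1)=\ME$. We call $m=(m_1,\dots,m_k)\in(\mathbb R^N)^k$ an \emph{$\eta$-chain} if, for all $i,j$,
\[
|m_i\cdot m_j-q_{i\wedge j}|\le\eta,\qquad|H(m_j)-E(q_j)|\le\eta,\qquad|\nabla H(m_j)-r_jm_j|\le\eta .
\]
We always set $m_0=0$.

\begin{lemma}\label{exist}
Fix a mesh, $0\le j\le k$, $\eta>0$ and $n\ge1$. With probability tending to one, there are an $\eta$-chain with $m_k\in\cL(\eta)$ and points $x^1,\dots,x^n\in\cL(\eta)$ such that $|x^i\cdot m_k-q_j|\le\eta$ and $|(x^i-m_j)\cdot(x^l-m_j)|\le\eta$ for $i\ne l$.
\end{lemma}

\paragraph{The planted law.} Let $\delta_j=q_j-q_{j-1}$ and $\gamma_j=(\lambda_{j-1}-\lambda_j)/\delta_j$. Let $m$ be deterministic, with Gram matrix close to $Q$. Let $V$ be its span and $m_1^*,\dots,m_k^*$ the dual basis of $V$. For a smooth function $U$, define
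\[
\ell(U)=\sum_{j=1}^k\Bigl(\gamma_j\bigl(U(m_j)-U(m_{j-1})\bigr)+\lambda_j\nabla U(m_j)\cdot m_j^*\Bigr),
\]
and define $z_m$ by $N\ell(H)=\la z_m,g\ra$. In the space of disorders, let $\mathsf P_m$ be the orthogonal projection onto the span of the functionals $e\cdot\nabla H(m_j)$, with $e\perp V$ and $1\le j\le k$. These are independent of $H|_V$, so $\mathsf P_mz_m=0$. Let $\p_m$ be the law of $z_m+(I-\mathsf P_m)g$.

In the next two lemmas, $C$ does not depend on the mesh.

\begin{lemma}\label{first}
Fix an observable $O$, a $\delta$-mesh and $0\le j\le k$. Let $\bar o_N$ be the value of $\e_mO(g,m_k,m_j)$ when $m$ has Gram matrix $Q$. For small $\eta$, with probability tending to one, every $\eta$-chain satisfies $|O(g,m_k,m_j)-\bar o_N|\le C\sqrt\delta$.
\end{lemma}

\begin{lemma}\label{plant}
For small $\delta$ and large $N$, the numbers $\bar o_N$ of the three observables \eqref{obs} are within $C\delta$ of $f(q_j)$, $\int\xi_p'\,d\nu_P$ and $-\int\xi_p'''f^3\,d\rho$, respectively.
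\end{lemma}

\begin{proof}[\bf Proof of Proposition \ref{probe}]
Fix $s\in T$, a $\delta$-mesh with $q_j=s$, and the first observable in \eqref{obs}. Take the points of Lemma \ref{exist}, with $n$ large and then $\eta$ small. Lemmas \ref{first} and \ref{plant} give $|v(m_k)\cdot m_j-f(s)|\le C\sqrt\delta$. The vectors $x^i-m_j$ are almost orthogonal and $v(m_k)$ is bounded, so $|v(m_k)\cdot(x^i-m_j)|\le\sqrt\delta$ for some $i$.

Applying Lemma \ref{homog} to the pair $(m_k,x^i)$ gives $\limsup_N|o_N(s)-f(s)|\le C\sqrt\delta$. As $\delta$ is arbitrary, $o_N(s)\to f(s)$. Now cover $T$ by finitely many of the neighborhoods provided by Lemma \ref{homog}, each of radius at most $\eps$, and use Lemma \ref{inT}. This proves $(i)$. Parts $(ii)$ and $(iii)$ follow in the same way with $s=1$.
\end{proof}

\subsection{Proof of Lemmas \ref{homog} and \ref{exist}}

\begin{proof}[\bf Proof of Lemma \ref{homog}]
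By (F1), it suffices to treat pairs in $\mathcal M=\{(x,x')\in\bS^2:x\cdot x'=s\}$. The orthogonal group acts transitively on $\mathcal M$. Write
\[
H(x)+H(x')=\frac{\la g,\Phi(x,x')\ra}{\sqrt N},\qquad\Phi(x,x')=\bigl(\sqrt{c_n}\,(x^{\otimes n}+x'^{\otimes n})\bigr)_n .
\]
The norm of $\Phi$ is constant on $\mathcal M$. For $n\ge4$, the tensor $x^{\otimes n}+x'^{\otimes n}$ determines the pair up to order and signs. Hence the fibers of $\Phi$ are the orbits of a group of at most eight swaps and sign changes, which preserve the uniform measure on $\mathcal M$. If $\Phi(y,y')$ is close to $\Phi(x,x')$, then some pair in the fiber of $(y,y')$ is close to $(x,x')$. This is uniform in $N$, by compactness of the set of $4\times4$ Gram matrices.

\textbf{Step 1: maximizing pairs.} Sample $(x,x')$ from the Gibbs measure on $\mathcal M$ with density $e^{\beta\la g,\Phi\ra}/Z_\beta(g)$. By invariance, $O(g,x,x')$ has the law of $O(g,x_0,x_0')$, where the pair $(x_0,x'_0)$ is fixed and $g$ has density $e^{\beta\la g,\Phi(x_0,x_0')\ra}/Z_\beta(g)$ with respect to the Gaussian measure.

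This density is log-concave, so Lipschitz functions satisfy the Gaussian concentration inequality \cite{Le}. The inequality is dimension free and passes to infinite mixtures by truncation. Thus $O$ deviates from its mean by more than $\eps$ with probability at most $2e^{-c\eps^2N}$, uniformly in $\beta$.

The convex function $g\mapsto\max_{\mathcal M}\la g,\Phi\ra$ is almost surely differentiable in each $g_n$, so the maximizing pairs form a single fiber. As $\beta\to\infty$, the Gibbs measure tends to the uniform measure on that fiber. Let $o_N(s)$ be the limit of the means. Let $\mathcal B$ be the set of disorders for which some maximizing pair has $|O-o_N(s)|>\eps$. Then $\p(\mathcal B)\le16e^{-c\eps^2N}$.

\textbf{Step 2: near maxima.} Let $\Omega$ be the event that some pair in $\mathcal M\cap\cL(\tau^2)^2$ has $|O-o_N(s)|>2\eps$. On $\Omega$, choose such a pair $(x,x')$ measurably and put $\Phi_0=\Phi(x,x')$. Off $\Omega$, put $\Phi_0=0$. With $\hat g$ an independent copy of $g$ and $b\in(0,1)$, let
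\[
g^\circ=\sqrt{1-\tau^2}\,g+\tau\hat g,\qquad g'=g^\circ+\tau b\sqrt N\,\Phi_0 .
\]
The Hamiltonian $H^\circ$ of $g^\circ$ has the law of $H$. On $\Omega$, outside an event of exponentially small probability,
\[
\max_\bS H^\circ\le\ME+\tau^2,\qquad H^\circ(x),H^\circ(x')\ge\ME-C\tau^2,\qquad\|g'-g\|\le C\tau .
\]
A maximizing pair $(y,y')$ for $g'$ then satisfies $\tau b\la\Phi_0,\Phi_0-\Phi(y,y')\ra\le C\tau^2$. Since $|\Phi|$ is constant, $|\Phi(y,y')-\Phi_0|^2\le2C\tau/b$. If $\tau$ is small in terms of $b$ and $\eps$, it follows that $g'\in\mathcal B$.

Given $g$, we have shifted $\hat g$ by a vector of norm at most $Cb\sqrt N$. The Cameron--Martin formula and the Cauchy--Schwarz inequality give $\p(g'\in\mathcal B)\le e^{Cb^2N}\p(\mathcal B)^{1/2}$. Choosing first $b$ and then $\tau$ small, we find that $\p(\Omega)$ is exponentially small.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{exist}]
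We use \cite[Corollary 1.7]{HS}, which says the following. Fix $t_0<\dots<t_D=1$ in $T$, a branching number and a tolerance $\eta'>0$. Then w.o.p.\ there are points $x^\alpha$, indexed by the regular rooted tree of depth $D$, with leaves in $\cL(\eta')$ and $|x^\alpha\cdot x^{\alpha'}-t_{\alpha\wedge\alpha'}|\le\eta'$. Here $\alpha\wedge\alpha'$ is the depth of the last common ancestor.

Apply this to the mesh points that lie in $T$. Let $m_1,\dots,m_k$ follow one branch, and let the $x^i$ be leaves that split from it at level $q_j$ through distinct children. If $j=k$, take $x^i=m_k$. If $j=0$, the lemma is used only when $0\in T$, which we assume in that case. The required overlaps hold, and it remains to check energies and gradients.

For the energies we use the uniform concentration argument of \cite{S1}. For $|y|^2=q\in(0,1)$ and $n'\geq1$, let
\[
G(y)=\max\frac1{n'}\sum_{i\le n'}\bigl(H(y+w_i)-H(y)\bigr),
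\]
where the $w_i$ are orthogonal to $y$ and to each other, and $|w_i|^2=1-q$. The terms $\nabla H(y)\cdot w_i$ contribute $O(1/\sqrt{n'})$. The field $H(y+w)-H(y)-\nabla H(y)\cdot w$ on $y^\perp$ has mixture $\psi(u)=\xi(q+u)-\xi(q)-\xi'(q)u$. So (F3) with $l=\lambda(q+\cdot)$ gives
\[
\limsup_N\e G(y)\le E(1)-E(q)+C/\sqrt{n'} .
\]
Each average in $G(y)$ has variance at most $C/(n'N)$. For large $n'$, Borell's inequality, a net and (F1) therefore give $\sup_yG(y)\le E(1)-E(q)+\eps$ w.o.p., for any prescribed $\eps>0$. Apply this to $m_i$ and leaves below distinct children of it, after a small adjustment that makes the overlaps exact. For large branching and small $\eta'$, we get $H(m_i)\ge E(q_i)-2\eps$.

For the gradients we argue as in \cite[Proposition 1.2]{Se}. Extend $\lambda$ affinely, with slope $-\gamma(1-)$, to $[0,1+c]$ for a small $c>0$. By (F3), concentration and (F1), w.o.p.\ $H(y)-E(|y|^2)\le\eps$ for all $|y|^2\le1+c$. This function has a Lipschitz gradient, and $m_i$ maximizes it up to $3\eps$. Hence $|\nabla H(m_i)-r_im_i|\le C\sqrt\eps$.
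\end{proof}

\subsection{Proof of Lemmas \ref{first} and \ref{plant}}

We begin with some algebra. Let $\tilde\lambda$ be the piecewise linear interpolation of $\lambda$ on the mesh, and put
\[
d_j=\int_{I_j}\lambda^{-2},\qquad\omega_j=\frac{\lambda_{j-1}\lambda_jd_j}{\delta_j}=\int_{I_j}\lambda^{-2}\Big/\int_{I_j}\tilde\lambda^{-2}.
\]
If $I_j\cap T=\emptyset$, then $\gamma$ is constant on $I_j$, so $\tilde\lambda=\lambda$ there and $\omega_j=1$. On the other intervals, $\tilde\lambda-\lambda$ and $\omega_j-1$ are $O(\delta_j)$. If $h>0$, then $0\notin T$ and $\gamma_1=0$.

Put $\rho_j=\gamma_{j+1}-\gamma_j$, with $\gamma_{k+1}=0$. For Lipschitz $\psi$ vanishing at $0$ and $1$, summation by parts gives
\begin{equation}\label{quad}
\sum_{j=1}^{k-1}\rho_j\psi(q_j)=\int\psi\,d\rho+O(\delta\|\psi'\|_\infty),
\end{equation}
because $\sum_j\int_{I_j}|\gamma-\gamma_j|\le\delta\gamma(1-)$.

For $y\in\mathbb R^k$ set $y_0=0$. Products of vectors are taken entrywise, and a function on $[0,1]$ is identified with its values at $q_1,\dots,q_k$. Let $M$, $M'$ and $\tilde M$ be the symmetric matrices of the forms $\sum_j(y_j-y_{j-1})^2\alpha_j$, with $\alpha_j=1/\delta_j$, $1/d_j$ and $\omega_j/d_j$, respectively. Then $M=Q^{-1}$. By \eqref{opt}, $M'$ is the inverse of $(\bar\xi'(q_{i\wedge j}))_{i,j}$. Expanding both sides shows that
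\begin{equation}\label{gs}
(M(\lambda y))_j-\rho_jy_j=\lambda_j^{-1}(\tilde My)_j,\qquad1\le j\le k .
\end{equation}

Let $m$ have Gram matrix $Q$. We give a vector $x$ the coordinates $y_j=x\cdot m_j$, so that $x\cdot m_j^*=(My)_j$. For a function $\chi$ with $\chi(0)=0$, put
\[
\mu_\chi(x)=\sum_{j=1}^k\bigl(-\rho_j\chi(y_j)+\lambda_j\chi'(y_j)(My)_j\bigr).
\]
This is $\ell$ applied to $x'\mapsto\chi(x\cdot x')$. So under $\p_m$ the mean of $Y_p$ is $\mu_{\xi_p}$, and the mean of $H$ is $\mu:=\mu_{\bar\xi}$. Also $|z_m|^2=N\ell(\mu)$. Summation by parts and \eqref{gs} give
\begin{align}
\mu_\chi(m_j)&=\lambda_0\chi'(0)+\int_0^{q_j}\tilde\lambda\chi''\qquad(j\ge1),\label{val}\\
\nabla\mu_\chi(x)\cdot m_j^*&=\lambda_j\chi''(y_j)(My)_j+\lambda_j^{-1}\bigl(\tilde M\chi'(y)\bigr)_j .\label{grad}
\end{align}

\begin{proof}[\bf Proof of Lemma \ref{first}]
We bound the volume of the set of exceptional chains from below and from above. Here $o(1)$ refers to $N\to\infty$ followed by $\tau\to0$, with the mesh fixed.

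Fix $t>0$ and a large constant $C_1$. Let $\mathcal X$ be the set of $C_1\tau^{3/4}$-chains $m$ such that
\[
|\nabla H(m_i)-r_im_i|\le\tau(1+C_1\sqrt\tau)\ \text{ for all }i,\qquad|O(g,m_k,m_j)-\bar o_N|\ge t .
\]
Let $b_\tau$ be the volume of the ball of radius $\tau$ in $\mathbb R^N$.

\textbf{Step 1: lower bound.} Suppose that (F1) and (F2) hold and some $\tau^2$-chain $m$ has $|O-\bar o_N|>2t$. Let $A_i=\nabla^2H(m_i)-r_i$. If $|(|A_i|+\tau^{1/4})w_i|\le\tau$ for all $i$, then $|w_i|\le\tau^{3/4}$ and $|A_iw_i|\le\tau$. Taylor's formula gives $m+w\in\mathcal X$. By (F2), \eqref{sc} and \eqref{opt},
\begin{equation}\label{low}
\operatorname{vol}\mathcal X\ge\frac{b_\tau^k}{\prod_i\det(|A_i|+\tau^{1/4})}\ge b_\tau^k\exp N\Bigl(\sum_i\Bigl(\log\lambda_i-\frac{\lambda_i^2\xi''(q_i)}2\Bigr)-o(1)\Bigr).
\end{equation}

\textbf{Step 2: upper bound.} The tuples whose Gram matrix is within $C_1\tau^{3/4}$ of $Q$ have volume at most $\prod_i(2\pi e\delta_i/N)^{N/2}e^{o(1)N}$. Fix one such $m$.

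The projections of the $\nabla H(m_i)$ on $V^\perp$ consist of $N-k$ independent Gaussian rows with covariance $(\bar\xi'(m_i\cdot m_l))_{i,l}/N$. If $m\in\mathcal X$, each projection has norm at most $\tau(1+C_1\sqrt\tau)$. This event depends only on $\mathsf P_mg$, and its probability is at most $b_\tau^k\prod_i(2\pi d_i/N)^{-N/2}e^{o(1)N}$.

On this event $|\mathsf P_mg|=o(1)\sqrt N$. So if $m\in\mathcal X$, the independent part $(I-\mathsf P_m)g$ satisfies $|O-\bar o_N|\ge t-o(1)$ and $\ell(H)=\ell_*+o(1)$, where
\[
\ell_*=\sum_i\Bigl(\gamma_i\bigl(E(q_i)-E(q_{i-1})\bigr)+1+\lambda_i^2\xi''(q_i)\Bigr).
\]
By the Cameron--Martin formula for the shift $z_m$, this has probability at most
\[
\exp N\bigl(-\ell_*+\tfrac12\ell(\mu)+o(1)\bigr)\ \p_m\bigl(|O-\bar o_N|\ge t-o(1)\bigr),
\]
where $\ell(\mu)$ is evaluated at the Gram matrix $Q$.

We can move $m$ by $o(1)$ inside $V$ to make its Gram matrix equal to $Q$. This changes $z_m/\sqrt N$ in norm, and $\mathsf P_m$ in operator norm, by $o(1)$. Since $\mathsf P_m$ has rank at most $kN$, it follows that $\e_mO=\bar o_N+o(1)$. By Gaussian concentration, the last probability is at most $e^{-N(ct^2-o(1))}$, with $c$ depending only on $O$.

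\textbf{Step 3: comparison.} The ratio of $\e\operatorname{vol}\mathcal X$ to the right side of \eqref{low} is at most $e^{N(\Sigma-ct^2+o(1))}$, where
\[
\Sigma=\sum_i\Bigl(\frac12+\frac12\log\frac{\delta_i}{d_i}-\log\lambda_i+\frac{\lambda_i^2\xi''(q_i)}2\Bigr)-\ell_*+\frac{\ell(\mu)}2 .
\]
By \eqref{val} and \eqref{grad},
\[
\ell(\mu)=\sum_i\Bigl(\gamma_i\int_{I_i}\tilde\lambda\xi''+\lambda_i^2\xi''(q_i)+\omega_i\Bigr).
\]
Using $\log(\lambda_{i-1}/\lambda_i)=\gamma_i\int_{I_i}1/\tilde\lambda$, we obtain
\[
\Sigma=\frac12\sum_i\Bigl(\omega_i-1-\log\omega_i+\gamma_i\int_{I_i}\Bigl((\tilde\lambda-\lambda)\xi''+\frac1{\tilde\lambda}-\frac1\lambda\Bigr)\Bigr).
\]
The $i$th term vanishes if $I_i\cap T=\emptyset$, and is $O(\delta_i^2)$ otherwise. Hence $\Sigma\le C\delta$. Take $t$ to be a large multiple of $\sqrt\delta$, then take $\tau$ small, and apply Markov's inequality.
\end{proof}

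\begin{proof}[\bf Proof of Lemma \ref{plant}]
Apply Lemmas \ref{exist} and \ref{first} to the observable $\min(\|g\|,C_0)$. For small $\delta$, its mean under $\p_m$ is at most $C_0-1$, so $\p_m(\|g\|\le C_0)\to1$. It therefore suffices to find the limits in $\p_m$-probability of the functions \eqref{obs} themselves.

Sort the derivatives of the $Y_n$ at $m_k$ by the number of their directions that lie in $V^\perp$. The resulting groups are independent. Those with no such direction have variance $O(1/N)$ and converge to the derivatives of $\mu_{\xi_n}$. Those with one are centered, and conditioned on the vanishing of the projections of the $\nabla H(m_j)$ on $V^\perp$. The others keep their original law. In particular, \eqref{val} gives $Y_p(m_k)\to\int_0^1\tilde\lambda\xi_p''=\int\xi_p'\,d\nu_P+O(\delta)$.

\textbf{Step 1: the profile.} By linearity, we may take $v=v_{a,\Lambda}(m_k)$. Let $Z:V\to V^\perp$ and $W:V^\perp\to V^\perp$ be the corresponding blocks of $\nabla^2Y(m_k)$. The matrix $W$ is a GOE matrix with limiting law $\mathrm{sc}_w$, independent of $Z$. Let $b,b'\in V$ have coordinates $y,y'$, with $b'\perp m_k$. Gaussian regression and the law of large numbers give
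\[
Zb\cdot Zb'\to w\,b\cdot b'-(\kappa y')^{\mathsf T}M'(\kappa y).
\]
By rotation invariance and \eqref{sc}, inserting $(\theta-W)^{-1}$ between the two vectors multiplies this limit by $\Lambda$.

Write $m_k+v=b+e$, with $e\perp V$ and $b\in V$. The coordinates $y$ of $b$ satisfy $y_k=1$. By the definition of $v$, the vector $(\theta-\nabla^2Y(m_k))(b+e)$ is parallel to $m_k$. Its component in $V^\perp$ gives $e=(\theta-W)^{-1}Zb$. Next take its inner product with $m_j^*$ for $j<k$. We differentiate \eqref{grad} at $m_k$, where $(Mq)_j=0$, and use $\theta-w\Lambda=1/\Lambda$. The limiting linear system is
\begin{equation}\label{system}
\Lambda^{-1}(My)_j-\lambda_j\kappa_j(My)_j-\lambda_j^{-1}(\tilde M(\kappa y))_j+\Lambda\kappa_j(M'(\kappa y))_j=0,\qquad j<k .
\end{equation}

Use the norm $(y^{\mathsf T}My)^{1/2}$, which dominates $\max_j|y_j|$. Uniformly in the mesh, multiplication by a fixed Lipschitz function is bounded for this norm, the forms $M'$ and $\tilde M$ are bounded, and $M'-\tilde M=O(\delta)$. So for small $\Lambda$ the system is uniformly coercive on $\{y_k=0\}$. The random coordinates thus converge to its solution with $y_k=1$, and replacing $M'$ by $\tilde M$ changes that solution by $O(\delta)$ in norm.

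After this replacement, \eqref{system} has the nonzero factor $1-\Lambda\lambda_j\kappa_j$ and reduces to
\begin{equation}\label{cav}
\lambda_j(My)_j=\Lambda(\tilde M(\kappa y))_j,\qquad j<k .
\end{equation}
By \eqref{gs}, this says that $(M(y-\Lambda\lambda\kappa y))_j=-\Lambda\rho_j\kappa_jy_j$. Summing twice, we get for some constant $c$
\[
y_j=cq_j+\Lambda\Bigl(\lambda_j\kappa_jy_j+\sum_{i<j}(q_j-q_i)\kappa_iy_i\rho_i\Bigr),\qquad1\le j\le k .
\]
For small $\Lambda$, the right side is a contraction in the maximum norm. By \eqref{quad}, $F_{a,\Lambda}$ solves the equation with $c=1$ up to $O(\delta)$. Since $y_k=1$, we conclude that $y_j-q_j=f_{a,\Lambda}(q_j)+O(\delta)$. This is the claim for $v\cdot m_j$.

\textbf{Step 2: the third derivative.} Let $v=\sum_l\alpha_lv_l$, with $\Lambda_l,\kappa_l,y^l$ as in Step 1, where $y^l$ solves \eqref{cav}. Write $v=b+e$ with $b\in V$ and $e\perp V$. Now $b\perp m_k$, and up to $O(\delta)$ its limiting coordinates are $y=\sum_l\alpha_l(y^l-q)$. Let $\mathsf D=\nabla^3Y_p(m_k)$.

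The vectors $b,e$ are functions of the Hessians at $m_k$. The entries of $\mathsf D$ with all directions in $m_k^\perp$, and at least two in $V^\perp$, are centered and independent of these Hessians. Hence $\mathsf D[b,e,e]$ and $\mathsf D[e,e,e]$ are conditionally centered with variance $O(1/N)$, and tend to $0$.

From the formula for $\mu_{\xi_p}$ and $y_k=0$, the limit of $\mathsf D[b,b,b]$ is
\[
-\sum_{j<k}\rho_j\xi_p'''(q_j)y_j^3+3\sum_{j<k}\lambda_j\xi_p'''(q_j)y_j^2(My)_j+O(\delta).
\]
Before conditioning, the projection of $\mathsf D[b,b,\cdot]$ on $V^\perp$ is uncorrelated with the Hessians at $m_k$, for any fixed $b\perp m_k$ in $V$. So only the regression term survives, and the limit of $\mathsf D[b,b,e]$ is
\[
-\sum_l\alpha_l\Lambda_l(\xi_p'''y^2)^{\mathsf T}M'(\kappa_ly^l)+O(\delta)=-\sum_{j<k}\lambda_j\xi_p'''(q_j)y_j^2(My)_j+O(\delta),
\]
by \eqref{cav}. In $\mathsf D[b,b,b]+3\mathsf D[b,b,e]$, the terms containing $My$ cancel. By Step 1 and \eqref{quad}, what remains is $-\int\xi_p'''f^3\,d\rho+O(\delta)$.
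\end{proof}

\section{Establishing the law of the gaps}

We return to the model with a deterministic field.

\subsection{A change of variables}

Let $P(s)=\sum\alpha_ns^n$ be a finite combination of monomials present in $\xi$. Let $v$ be a probe, and let $p\ge4$ satisfy $c_p>0$. For $x\in\bS$, define
\begin{equation}\label{shift}
U_x(y)=P(x\cdot y)+(x\cdot y)^{p-3}(v(x)\cdot y)^3 .
\end{equation}
We also allow the second term to be absent, and then $\xi(s)=s^2$ is permitted. The function $H+tU_x/N$ is the Hamiltonian with disorder $g+tz_x$, where $z_x$ consists of symmetric tensors and
\begin{equation}\label{cost}
\la z_x,g\ra=\sum_n\frac{\alpha_nY_n(x)}{c_n}+\frac{\nabla^3Y_p(x)[v(x)^{\otimes3}]}{\xi_p'''(1)},\qquad|z_x|^2\le\frac{C(1+|v(x)|^6)}N .
\end{equation}
Let $J_x$ be minus the spherical Hessian of $H$ at $x$. Almost surely, $J_{x^*}$ is positive definite.

\begin{lemma}\label{change}
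Let $\mathcal A,\mathcal B$ be events and $t\ge0$. Suppose that for each $g\in\mathcal A$, the point $x^*$ also maximizes $H+tU_{x^*}/N$, and $g+tz_{x^*}\in\mathcal B$. Then
\[
\p(\mathcal B)\ge\e\Bigl[1_{\mathcal A}\exp\Bigl(-t\la z_{x^*},g\ra-\frac{t^2|z_{x^*}|^2}2\Bigr)\frac{\det(J_{x^*}+tP'(1)/N)}{\det J_{x^*}}\Bigr].
\]
\end{lemma}

\begin{proof}
Let $\pi_x$ be the density at $0$ of the spherical gradient $\nabla_{\rm sp}H(x)$, which is a nondegenerate Gaussian vector. The weighted Kac--Rice formula \cite[Chapter 6]{AW} reads
\[
\e\sum_{x:\,\nabla_{\rm sp}H(x)=0}\Psi(g,x)=\int_\bS\pi_x\,\e\bigl[\Psi(g,x)|\det J_x|\bigm|\nabla_{\rm sp}H(x)=0\bigr]\,dx .
\]
It is an identity between measures in $(g,x)$, so it holds for all measurable $\Psi\ge0$. Let $\Psi$ be the indicator that $x$ maximizes $H$ and $g\in\mathcal B$. The left side is then $n_0\p(\mathcal B)$, where $n_0\in\{1,2\}$ is the almost sure number of maximizers.

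Fix $x$, and decompose each $Y_n(y)$ according to its degree in $\Pi_xy$. Parts of different degrees are independent. Both $\nabla_{\rm sp}H(x)$ and $v(x)$ depend only on the parts of degrees $1$ and $2$, while $z_x$ moves only the parts of degrees $0$ and $3$. Conditionally on the former, $z_x$ is a fixed shift of the latter. It replaces $J_x$ by $J_x+tP'(1)/N$.

By the Cameron--Martin formula, the conditional expectation above equals that of
\[
\Psi(g+tz_x,x)\,|\det(J_x+tP'(1)/N)|\,e^{-t\la z_x,g\ra-t^2|z_x|^2/2}.
\]
Now apply the Kac--Rice formula in reverse, and keep only the terms in which $g\in\mathcal A$ and $x$ maximizes $H$. There are $n_0$ such terms. When $h=0$ they are equal, since $U_{-x}=U_x$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Write $I=\int\phi\,d\rho$. We shall find an event $\mathcal G$ of overwhelming probability, not depending on $t$, such that for $0\le t\le N/K$,
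\begin{equation}\label{goal}
\p(\cE_N(t\phi))\ge e^{-t(I+C\eps)}\p(\mathcal G),\qquad\p(\cE_N(t\phi)\cap\mathcal G)\le e^{-t(I-C\eps)} .
\end{equation}
Here $C$ does not depend on $\eps$. This proves the theorem, because $e^{tI}\p(\mathcal G^c)$ is exponentially small once $K$ is large enough.

\medskip
\textbf{Case 1: $\xi(s)\ne s^2$, and either $h>0$ or $\xi$ has at least two terms.} Fix $p\ge4$ with $c_p>0$. If $h>0$, let $P=0$. If $h=0$, use two monomials of $\xi$ to choose $P$ with $P(1)=\phi(0)$ and $P'(1)=0$.

The function $\psi=P(1)-P-\phi$ is continuous and is $O((1-s)^2)$ near $1$. Either $\psi(0)=0$ or $0\notin T$. We cut $\psi$ off near both endpoints, divide by $s^{p-3}$, take the cube root and smooth it. Proposition \ref{dense} then provides a probe $v$ whose profile satisfies
\begin{equation}\label{approx}
\bigl|P(1)-P(s)-s^{p-3}f(s)^3-\phi(s)\bigr|\le\eps(1-s),\qquad s\in T .
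\end{equation}
Let $U_x$ be given by \eqref{shift}. We claim that for small $\eta$, w.o.p.,
\begin{equation}\label{near}
\bigl|U_x(x)-U_x(y)-\phi(|x\cdot y|)\bigr|\le2\eps(1-|x\cdot y|)\qquad\text{for all }x,y\in\cL(\eta).
\end{equation}
We may assume that $s=x\cdot y\ge0$, by evenness if $h=0$ and by Lemma \ref{inT} if $h>0$. For $s$ near $1$ we have $\phi(s)=0$. Since $P'(1)=0$ and $v(x)\perp x$ is bounded, the left side is then $O((1-s)^{3/2})$. So \eqref{near} holds for $s\ge s_0$, where $s_0<1$ depends on $\phi,P,v,\eps$ but not on $\eta$. For $s\le s_0$, it follows from \eqref{approx} and Proposition \ref{probe}$(i)$.

Next, $\int P'd\nu_P=\Delta P'(1)+\int(P(1)-P)\,d\rho$. So \eqref{cost}, \eqref{approx} and Proposition \ref{probe}$(ii)$, $(iii)$ show that w.o.p.
\begin{equation}\label{price}
|\la z_{x^*},g\ra-I|\le C\eps .
\end{equation}
Let $\mathcal G$ be the event that \eqref{near} and \eqref{price} hold, that $H(x^*)\ge\ME-\eta/2$, and that $v(x^*)$ and $Y_p(x^*)$ obey the bounds given by (F1). Define
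\[
U_x^\pm(y)=\pm U_x(y)+2\eps(x\cdot y)^p,\qquad H^\pm=H+tU^\pm_{x^*}/N .
\]
Both $U^+$ and $U^-$ have the form \eqref{shift}. On $\mathcal G$, for $y\in\cL(\eta)$, the bound \eqref{near} gives
\[
N\bigl(H^\pm(x^*)-H^\pm(y)\bigr)\ge N\bigl(H(x^*)-H(y)\bigr)\pm t\phi(|x^*\cdot y|).
\]
For $y\notin\cL(\eta)$ and $t\le N/K$ with $K$ large, the left side is at least $N\eta/4\ge t\|\phi\|_\infty$.

Thus Lemma \ref{change} applies to $U^+$ with $\mathcal A=\mathcal G$ and $\mathcal B=\cE_N(t\phi)$. It applies to $U^-$ with $\mathcal A=\mathcal G\cap\cE_N(t\phi)$ and $\mathcal B$ the whole space. In both cases the polynomial part has derivative $2\eps p>0$ at $1$, so the ratio of determinants is at least one. By \eqref{cost} and \eqref{price}, the exponential factor is at least $e^{\mp tI-C\eps t}$ for $t\le N/K$. This gives \eqref{goal}.

\medskip
\textbf{Case 2: $h=0$ and $\xi(s)=s^p$.} Here we shift by $U_x(y)=\alpha(x\cdot y)^p$ and keep the determinant. The formulas in \cite[Section 1.2]{AC} give $\rho=\rho_0\delta_0$, with $\rho_0=0$ for $p=2$, and
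\[
\ME=\rho_0+p\Delta,\qquad p\,\ME=1/\Delta+\Delta\xi''(1).
\]
We have $\la z_{x^*},g\ra=\alpha H(x^*)$. The matrix $J_{x^*}$ is the compression of $pH(x^*)-\nabla^2H(x^*)$ to the tangent space. By (F2), \eqref{sc} and \eqref{opt}, there is $b_0>0$ such that w.o.p.
\begin{equation}\label{det}
\log\frac{\det(J_{x^*}+b)}{\det J_{x^*}}\ge N(b\Delta-\eps|b|)
\end{equation}
for $0\le b\le b_0$. To see this, use $\log(1+b/y)\ge b/(y+b_0)$ for each eigenvalue $y$. Whenever \eqref{det} holds for $b=t\alpha p/N$, the weight in Lemma \ref{change} is w.o.p.\ at least $e^{-t\alpha\rho_0-C\eps t}$.

If $p=2$, choose $\alpha\ge0$ with $\alpha(1-s^2)\ge\phi(s)$. Lemma \ref{change} gives the first bound in \eqref{goal}. The second is trivial, since $I=0$.

If $p\ge4$, then $\Theta$ has double zeros at $0$ and $1$, so $\Theta''$ has two zeros in $(0,1)$. By \eqref{two}, $\Delta^2\xi''(1)\ne1$. For even models satisfying this condition, \cite[Corollary 1.4]{Se} states that w.o.p.\ $J_{x^*}\ge c$ for some constant $c>0$. Hence \eqref{det} holds for all $|b|\le b_0$, after decreasing $b_0$. By (F1), also
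\[
H(x^*)-H(y)\ge c'(1-|x^*\cdot y|)\qquad\text{for $y$ near }\pm x^* .
\]
By \cite[Theorems 6 and 7]{AC}, for small $\eta$, w.o.p.\ each $y\in\cL(\eta)$ is nearly parallel or nearly orthogonal to $x^*$.

Take $\alpha=\pm\phi(0)+\eps$. For nearly orthogonal $y$, we have $U_{x^*}(x^*)-U_{x^*}(y)\ge\pm\phi(|x^*\cdot y|)$. For nearly parallel $y$, the function $\phi$ vanishes, and the last display absorbs the shift when $t\le N/K$. Points outside $\cL(\eta)$ are handled as before. So Lemma \ref{change} applies with the same choices of $\mathcal A,\mathcal B$ as in Case 1. Since $I=\rho_0\phi(0)$, we obtain \eqref{goal}.

\medskip
\textbf{Case 3: $h>0$ and $\xi(s)=s^2$.} Here $\rho=0$. By \cite[Theorem 3]{AC}, for small $\eta$, w.o.p.\ all overlaps in $\cL(\eta)$ are so close to $1$ that $\phi$ vanishes on them. Hence w.o.p.\ $\cE_N(t\phi)$ holds for all $t\le N/K$. \qed

\subsection{Proof of Theorem \ref{gaps} and Corollary \ref{barrier}}

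\begin{proof}[\bf Proof of Theorem \ref{gaps}]
The event in $(i)$ is $\cE_N(\phi)$ for $\phi=\sum t_i1_{A_i}$. Since the boundaries are null, there are continuous functions $0\le\phi_-\le\phi\le\phi_+$, vanishing near $1$, with $\int(\phi_+-\phi_-)\,d\rho$ arbitrarily small. Apply Theorem \ref{main} to the two sides of $\cE_N(\phi_+)\subset\cE_N(\phi)\subset\cE_N(\phi_-)$.

For $(ii)$, choose a continuous $0\le\phi\le1_A$, vanishing near $1$, with $\int\phi\,d\rho>a$. Then $\{D_N(A)\ge t\}\subset\cE_N(t\phi)$, and Theorem \ref{main} applies.

For $(iii)$, the gap is zero if $u=1$, and it is tight by $(ii)$ if $u\in\supp\rho$. If $u\notin\Gamma$, then $u$ has a compact neighborhood of measure zero, whose gap diverges by $(i)$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{barrier}]
Choose $s\in(u,1)$ with $\rho(\{s\})=0$. Every admissible path contains a point whose overlap with $\sigma^*$ equals $s$, so $B_N(u)\ge D_N(\{s\})$. By Theorem \ref{gaps}$(i)$, $\p(D_N(\{s\})\ge t)\to1$ for every $t$.
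\end{proof}

\begin{thebibliography}{99}
\bibitem{AL} P. M. Aronow and P. Lopatto. Overlap structure of mixed even $p$-spin models. arXiv:2609.17442.
\bibitem{AC} A. Auffinger and W.-K. Chen. On the energy landscape of spherical spin glasses. \emph{Adv. Math.} 330 (2018). Numbering as in arXiv:1702.08906.
\bibitem{AW} J.-M. Aza\"is and M. Wschebor. \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley, 2009.
\bibitem{CS} W.-K. Chen and A. Sen. Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models. \emph{Comm. Math. Phys.} 350 (2017).
\bibitem{DS} A. Dembo and E. Subag. Disordered Gibbs measures and Gaussian conditioning. arXiv:2409.19453.
\bibitem{FP} S. Franz and G. Parisi. Non trivial overlap distributions at zero temperature. \emph{Eur. Phys. J. B} 18 (2000).
\bibitem{Ho} F.-H. Ho. Convergence of the free energy of vector spin glasses with non-convex interactions. arXiv:2609.39307.
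\bibitem{HS} B. Huang and M. Sellke. A constructive proof of the spherical Parisi formula. arXiv:2311.15495.
\bibitem{JT} A. Jagannath and I. Tobasco. Low temperature asymptotics of spherical mean field spin glasses. \emph{Comm. Math. Phys.} 352 (2017).
\bibitem{Le} M. Ledoux. \emph{The Concentration of Measure Phenomenon}. Amer. Math. Soc., 2001.
\bibitem{MPV} M. M\'ezard, G. Parisi and M. A. Virasoro. \emph{Spin Glass Theory and Beyond}. World Scientific, 1987.
\bibitem{Pa} D. Panchenko. The Parisi ultrametricity conjecture. \emph{Ann. of Math.} 177 (2013).
\bibitem{Se} M. Sellke. On marginal stability in low temperature spherical spin glasses. arXiv:2409.15728.
\bibitem{S1} E. Subag. Free energy landscapes in spherical spin glasses. arXiv:1804.10576.
\bibitem{S2} E. Subag. Following the ground states of full-RSB spherical spin glasses. \emph{Comm. Pure Appl. Math.} 74 (2021).
\bibitem{SZ} E. Subag and O. Zeitouni. The extremal process of critical points of the pure $p$-spin spherical spin glass model. \emph{Probab. Theory Related Fields} 168 (2017).
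\end{thebibliography}

\end{document}
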